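# A short derivation of the asymptotic risks of ridge-type pretest and shrinkage estimators in partially linear models

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of the asymptotic bias, covariance and risk theorems of Yüzbaşı, Ahmed and Aydın (2020), in corrected form. The setting is theirs: normal errors, a spline smoother with fixed smoothing parameter, a convergent Gram matrix, a ridge parameter $k$ with $k/\sqrt n$ convergent, and local alternatives. We add one design condition, and show that it is necessary if the theorems are to hold for every choice of sub-model. The formulas for all five estimators follow from the normal equations, one integration by parts and the expansion of one square. The main correction is a ridge term missing from the published formulas. When this term is non-zero and there are three or four nuisance coefficients, the Stein-type estimator has infinite asymptotic risk.

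**Keywords** Asymptotic distributional risk · Pretest estimator · Stein-type estimator · Ridge regression · Partially linear model

## 1 Introduction

Consider the partially linear regression model

$$y_i=x_i'\beta+f(t_i)+\varepsilon_i,\qquad i=1,\dots,n. \tag{1}$$

The vectors $x_i\in\mathbb R^p$ and the knots $t_1<\dots<t_n$ are non-random and may depend on $n$. The dimension $p$ is fixed, the knots lie in a fixed interval $[a,b]$, and the errors are independent $\mathcal N(0,\sigma^2)$. The function $f$ is smooth, by which we mean that $f'$ is absolutely continuous and $J(f)=\int_a^b(f'')^2<\infty$. In matrix form, $y=X\beta+\mathbf f+\varepsilon$. We split $\beta$ into main effects $\beta_1\in\mathbb R^{p_1}$ and nuisance effects $\beta_2\in\mathbb R^{p_2}$, which are suspected to be small.

Speckman (1988) estimated $\beta$ by regression on smoothing residuals, and Chen and Shiau (1991, 1994) developed large-sample theory for spline versions of this method. Ahmed et al. (2007) studied pretest and shrinkage estimation of $\beta_1$. Yüzbaşı, Ahmed and Aydın (2020), cited below as YAA, combined these methods with ridge regression. Their main result, stated as Theorems 1–3, gives the asymptotic biases, covariances and risks of five estimators.

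The proof in YAA obtains the ridge limit by convex optimization arguments of Knight and Fu (2000) and Geyer (1996). It then computes two joint normal laws. Finally, it treats the estimators in turn, using conditional means and two identities quoted from Judge and Bock (1978).

The most economical earlier treatments known to us handle a whole class of estimators through a weight function. See Chen and Nkurunziza (2015, Lemma 4.1) and, for ridge estimators, Yüzbaşı, Arashi and Ahmed (2017). Chen and Nkurunziza allow more general errors, and derive their formula from joint normal laws and extensions of the Judge–Bock identities. Their test statistic is a quadratic form in the difference of the two estimators being combined. This is not so in YAA, where the test uses least squares and the estimators use ridge regression.

In this paper we keep the weight function, together with the classical fact that the restricted estimator is asymptotically independent of the test (see Saleh 2006). The remaining machinery is replaced by three short steps.

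1. The normal equations express everything through one normal vector. The independence is read from a zero block of the identity matrix.
2. One integration by parts gives both Judge–Bock identities. It needs neither the density nor the Poisson series of the non-central chi-square law.
3. One pointwise expansion gives all the covariances and risks, without conditional expectations.

The integration by parts is that of Stein (1981), applied to a tail integral as in the theory of spherically symmetric laws (see Fourdrinier et al. 2018). A related pointwise expansion of the loss appears in Yüzbaşı (2026, Proposition 11). We claim none of these tools as new. Beyond textbook probability and linear algebra, the proof quotes only the basic variational property of natural cubic splines.

The theorems of YAA are false exactly as printed: a hypothesis and a ridge term are missing, and there are misprints. We prove the corrected statements for all five estimators, every local alternative and every finite limit of $k/\sqrt n$, and we list the changes.

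Sections 2 and 3 define the estimators. Section 4 states the theorems and compares them with the printed versions, and Sect. 5 concludes. All proofs are in the Appendix.

## 2 Full model estimation

For $v\in\mathbb R^n$, let $s_v$ be the natural cubic spline with $s_v(t_i)=v_i$. It depends linearly on $v$ and minimizes $J$ among smooth interpolants. Moreover, $J(s_v)=v'Kv$ for a symmetric positive semi-definite matrix $K$ (Green and Silverman 1994, Chap. 2). In particular, $\mathbf f'K\mathbf f\le J(f)$.

For a fixed $\lambda>0$, put

$$S=(I+\lambda K)^{-1},\qquad \tilde X=(I-S)X,\qquad \tilde y=(I-S)y,\qquad Q_n=\tilde X'\tilde X/n.$$

Note that $0\le S\le I$ and $I-S=\lambda SK$.

### 2.1 Full model and sub-model ridge estimators

Partition $\tilde X=(\tilde X_1,\tilde X_2)$ in the same way as $\beta$. For a non-random $k=k_n\ge0$, let

$$\hat\beta^{\rm Ridge}=(\tilde X'\tilde X+kI)^{-1}\tilde X'\tilde y,\qquad 
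\hat\beta_1^{\rm SM}=(\tilde X_1'\tilde X_1+kI)^{-1}\tilde X_1'\tilde y .$$

The full model estimator $\hat\beta_1^{\rm FM}$ is the first block of $\hat\beta^{\rm Ridge}$, and $\hat\beta_1^{\rm SM}$ is the sub-model estimator. For a partitioned matrix $Q$, we write $Q_{11.2}=Q_{11}-Q_{12}Q_{22}^{-1}Q_{21}$ and $Q_{22.1}=Q_{22}-Q_{21}Q_{11}^{-1}Q_{12}$.

## 3 Pretest and shrinkage estimation strategies

Let $\hat\beta_2$ be the second block of the least squares estimator $(\tilde X'\tilde X)^{-1}\tilde X'\tilde y$. Put $P=\tilde X(\tilde X'\tilde X+kI)^{-1}\tilde X'$ and $N=(I-S)(I-P)$. The hypothesis $\beta_2=0$ is tested with

$$T_n=\frac{n\,\hat\beta_2'Q_{n,22.1}\hat\beta_2}{\hat\sigma^2},\qquad 
\hat\sigma^2=\frac{\|N\tilde y\|^2}{\operatorname{tr}(N'N)} .$$

These are the definitions of YAA with three misprints removed. They have $I-\lambda K$ in the smoother, an extra factor $n$ in $T_n$, and an extra factor $1/n$ in $\hat\sigma^2$. With those factors, $T_n$ would not have the chi-square limit that they use.

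All five estimators have the form

$$\hat\beta_1^{g}=\hat\beta_1^{\rm FM}+g(T_n)\big(\hat\beta_1^{\rm SM}-\hat\beta_1^{\rm FM}\big). \tag{2}$$

The weights $g=0$ and $g=1$ give FM and SM. Let $c$ be the upper $\alpha$ point of $\chi^2_{p_2}$, and let $d=p_2-2$. The pretest (PT), Stein-type (S) and positive-part (PS) estimators have

$$g^{\rm PT}(x)=\mathrm I(x\le c),\qquad g^{\rm S}(x)=d/x,\qquad g^{\rm PS}(x)=\min(1,d/x),$$

where the last two require $p_2\ge3$. Critical values $c_n\to c$ give the same results, since $cT_n/c_n$ has the same limit as $T_n$.

More generally, a *weight* is a Borel function $g$ on $(0,\infty)$ that is continuous almost everywhere and is either bounded or, when $p_2\geq3$, bounded in absolute value by a multiple of $1+1/x$.

## 4 Asymptotic analysis

Fix $\beta_1$ and $w\in\mathbb R^{p_2}$, and consider the local alternatives $\beta_2=w/\sqrt n$. Let $W$ be positive definite. If $\sqrt n(\hat\beta_1^g-\beta_1)$ converges in distribution to $Y$, the asymptotic distributional bias, covariance and risk are

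$$\mathrm{ADB}=\mathrm EY,\qquad \mathrm{Cov}=\mathrm E\,YY',\qquad \mathrm{ADR}=\mathrm E\,Y'WY .$$

As in YAA, the asymptotic covariance is taken about the true parameter. Our regularity conditions are:

- **(A1)** $Q_n\to Q$, a positive definite matrix;
- **(A2)** $k/\sqrt n\to\lambda_0\in[0,\infty)$;
- **(A3)** $\tilde X'S\tilde X/n\to0$.

Condition (A1) is condition (ii) of YAA, and (A2) is the hypothesis of their Lemma 1. Their condition (i) says that the largest leverage divided by $n$ tends to zero, which is automatic. Condition (A3) is the added one, and Proposition 1 below shows that it cannot be avoided.

Put $A=Q_{11}^{-1}Q_{12}$ and

$$\delta=Aw,\qquad \Delta=\sigma^{-2}w'Q_{22.1}w,\qquad 
\Phi=\sigma^2AQ_{22.1}^{-1}A'=\sigma^2(Q_{11.2}^{-1}-Q_{11}^{-1}),$$

$$\eta=\lambda_0Q_{11.2}^{-1}\beta_1,\qquad 
\kappa=\lambda_0(Q_{11.2}^{-1}-Q_{11}^{-1})\beta_1,\qquad 
\xi=\eta-\delta-\kappa .$$

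The second form of $\Phi$ is the block inversion formula. Write $\mathrm E_jh=\mathrm E\,h(\chi^2_{p_2+j}(\Delta))$, and define

$$m(h)=\kappa\,\mathrm E_0h+\delta\,\mathrm E_2h,$$

$$M(h)=\kappa\kappa'\,\mathrm E_0h+(\Phi+\kappa\delta'+\delta\kappa')\,\mathrm E_2h+\delta\delta'\,\mathrm E_4h .$$

Terms containing $\kappa$ are omitted when $\kappa=0$. In the three theorems we assume model (1), the local alternatives and (A1)–(A3). The function $g$ is any weight, and $\psi=2g-g^2$.

**Theorem 1** *The sequence $\sqrt n(\hat\beta_1^g-\beta_1)$ converges in distribution, and*

$$\mathrm{ADB}(\hat\beta_1^g)=-\eta+m(g).$$

**Theorem 2** *If $\kappa=0$ or $\mathrm E_0g^2<\infty$, then*

$$\mathrm{Cov}(\hat\beta_1^g)=\sigma^2Q_{11.2}^{-1}+\eta\eta'-\xi\,m(g)'-m(g)\,\xi'-M(\psi).$$

**Theorem 3** *If $\kappa=0$ or $\mathrm E_0g^2<\infty$, then*

$$\mathrm{ADR}(\hat\beta_1^g)=\sigma^2\operatorname{tr}(WQ_{11.2}^{-1})+\eta'W\eta-2\,\xi'Wm(g)-\operatorname{tr}\{WM(\psi)\}.$$

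*Otherwise the risk is infinite. Among the five estimators, this happens exactly for S with $\kappa\ne0$ and $p_2\in\{3,4\}$.*

The fifteen individual formulas are read from Table 1. There $\nu=p_2+j$, the variable $\chi^2_\nu$ has non-centrality $\Delta$, and $\mathrm H_\nu$ is its distribution function. We also write $r(x)=(1-d/x)\,\mathrm I(x\le d)$.

**Table 1** Coefficients for the five estimators

| Estimator | $\mathrm E_jg$ | $\mathrm E_j\psi$ |
|---|---|---|
| FM | $0$ | $0$ |
| SM | $1$ | $1$ |
| PT | $\mathrm H_\nu(c)$ | $\mathrm H_\nu(c)$ |
| S | $d\,\mathrm E\chi_\nu^{-2}$ | $2d\,\mathrm E\chi_\nu^{-2}-d^2\,\mathrm E\chi_\nu^{-4}$ |
| PS | $d\,\mathrm E\chi_\nu^{-2}+\mathrm E_jr$ | $2d\,\mathrm E\chi_\nu^{-2}-d^2\,\mathrm E\chi_\nu^{-4}+\mathrm E_jr^2$ |

For example, SM has bias $-\xi$ and covariance $\sigma^2Q_{11}^{-1}+\xi\xi'$. When $\kappa=0$, the last three risks take the form used by YAA:

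$$\begin{aligned}
\mathrm{ADR}(\hat\beta_1^{\rm PT})={}&\mathrm{ADR}(\hat\beta_1^{\rm FM})-\{2\eta'W\delta+\operatorname{tr}(W\Phi)\}\mathrm H_{p_2+2}(c)\\
&+\delta'W\delta\,\{2\mathrm H_{p_2+2}(c)-\mathrm H_{p_2+4}(c)\},\\[4pt]
\mathrm{ADR}(\hat\beta_1^{\rm S})={}&\mathrm{ADR}(\hat\beta_1^{\rm FM})-2d\,\eta'W\delta\,\mathrm E\chi^{-2}_{p_2+2}
-d\operatorname{tr}(W\Phi)\{2\mathrm E\chi^{-2}_{p_2+2}-d\,\mathrm E\chi^{-4}_{p_2+2}\}\\
&+d\,\delta'W\delta\,\{2\mathrm E\chi^{-2}_{p_2+2}-2\mathrm E\chi^{-2}_{p_2+4}+d\,\mathrm E\chi^{-4}_{p_2+4}\},\\[4pt]
\mathrm{ADR}(\hat\beta_1^{\rm PS})={}&\mathrm{ADR}(\hat\beta_1^{\rm S})-2\eta'W\delta\,\mathrm E_2r-\operatorname{tr}(W\Phi)\,\mathrm E_2r^2+\delta'W\delta\,\{2\mathrm E_2r-\mathrm E_4r^2\}.
\end{aligned}$$

Our formulas differ from the printed ones as follows.

(i) *The ridge term.* YAA omit $\kappa$, which arises because the penalty biases FM and SM by different amounts. It vanishes exactly when $\lambda_0=0$ or $A'\beta_1=0$. No change of constants can absorb it, since the printed risk of S is finite for every $p_2\ge3$.

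(ii) *The constants.* Their $\Delta$ has $Q_{22.1}^{-1}$ in place of $Q_{22.1}$. Our $\eta$ replaces their $\eta_{11.2}$, which at $k=0$ would assign the bias $-Q_{12}Q_{22}^{-1}w$ to least squares.

(iii) *The biases.* The $\delta$ terms for PT, S and PS are printed with the wrong sign. For PT this is seen by letting $c\to\infty$, which must give SM. The cut-off for PS should be $d$, as it is in their appendix.

(iv) *The covariances and risks.* The mixed term in the covariance should be $-(\eta\delta'+\delta\eta')\mathrm E_2g$, and the corresponding term in the risk of S changes sign. So do the $\Phi$ term in the covariance of PT and the term $\mathrm E\chi^{-4}_{p_2+4}$ for S. The last printed term for PS should have $p_2+4$ degrees of freedom.

The next result explains (A3). It is not used in the proofs of the theorems.

**Proposition 1**

*(a) Assume (A1) and (A2), and take $\beta=0$ and $f=0$. If $\mathrm{Cov}(\hat\beta_1^{\rm FM})=\sigma^2Q_{11.2}^{-1}$, as YAA assert, for every choice of the $p_1$ retained columns, then (A3) holds.*

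*(b) There are designs satisfying (A1) and (A2) for which this formula fails.*

*(c) Let $x_{ij}=\phi_j(t_i)+u_{ij}$ with smooth $\phi_j$. Suppose that the vectors $(u_{i1},\dots,u_{ip})$ form an i.i.d. sequence with mean zero, positive definite covariance $Q$ and finite fourth moments. Then (A1) and (A3) hold for almost every realization of the design.*

## 5 Conclusion

Under (A1)–(A3), every estimator of the form (2) converges to the sub-model limit plus an independent correction. One integration by parts gives the first two moments of that correction, and hence the corrected Theorems 1–3 of YAA. The smoother enters only through Lemma 1 below, which supplies two facts that YAA use without proof. We have not treated data-driven choices of $\lambda$ or $k$, or the informal risk orderings that YAA give after their theorems.

## Appendix

Let $D_n=n^{-1/2}\tilde X'(\tilde y-\tilde X\beta)=n^{-1/2}\tilde X'(I-S)(\mathbf f+\varepsilon)$. Lemma 1 and Proposition 2 are stated under the assumptions of Theorem 1.

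**Lemma 1** *We have $D_n\xrightarrow{d}D\sim\mathcal N(0,\sigma^2Q)$, and $\hat\sigma^2\to\sigma^2$ in probability.*

*Proof* The vector $D_n$ is exactly normal, with

$$\operatorname{Var}D_n=\sigma^2(Q_n-C_n),\qquad C_n=\tilde X'(2S-S^2)\tilde X/n. \tag{3}$$

Since $S\le2S-S^2\le2S$, condition (A3) is equivalent to $C_n\to0$. For a column $x$ of $\tilde X$, the Cauchy–Schwarz inequality for the form $\lambda K$ and the relation $\lambda SKS=S-S^2$ give

$$\{x'(I-S)\mathbf f\}^2=\{\lambda(Sx)'K\mathbf f\}^2\le\lambda J(f)\,x'Sx=o(n).$$

So $\mathrm ED_n\to0$, and the first claim follows.

For the second claim we bound $\operatorname{tr}S$. Cut $[a,b]$ into $L=\lceil\sqrt n\rceil$ cells of length $\ell=(b-a)/L$. The vectors $v$ for which $s_v$ and its derivative vanish at the left end of each cell form a subspace of codimension at most $2L$. On it, Taylor's formula and Cauchy–Schwarz give $s_v(t)^2\le\ell^3J(s_v)$, so $\|v\|^2\le n\ell^3v'Kv$. Hence at most $2L$ eigenvalues of $K$ lie below $1/(n\ell^3)$, and

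$$\operatorname{tr}S^2\le\operatorname{tr}S\le2L+n^2\ell^3/\lambda=O(\sqrt n). \tag{4}$$

The matrices $I-S$ and $I-P$ are contractions, and $\operatorname{tr}P^2\le p$. Therefore both $N$ and $N(I-S)$ lie within $2\|S\|_F+\|P\|_F=o(\sqrt n)$ of $I$ in the Frobenius norm. Thus $\operatorname{tr}(N'N)/n\to1$ and $\|N(I-S)\varepsilon-\varepsilon\|=o_P(\sqrt n)$.

The non-random part $N\tilde X\beta+N(I-S)\mathbf f$ of $N\tilde y$ is bounded. Indeed, (A1), (A2) and $(I-S)^2\le\lambda K$ give

$$\|(I-P)\tilde X\beta\|=k\|\tilde X(\tilde X'\tilde X+kI)^{-1}\beta\|=O(1),\qquad \|(I-S)\mathbf f\|^2\le\lambda J(f).$$

Hence $\hat\sigma^2=\|\varepsilon\|^2/n+o_P(1)\to\sigma^2$. □

The next lemma contains the two identities of Judge and Bock (1978).

**Lemma 2** *Let $Z\sim\mathcal N(\mu,I_{p_2})$ with $\|\mu\|^2=\Delta$, and let $T=\|Z\|^2$. If $h$ is Borel and $\mathrm E_j|h|<\infty$ for $j=0,2,4$, then*

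$$\mathrm E\{h(T)Z\}=\mu\,\mathrm E_2h,\qquad \mathrm E\{h(T)ZZ'\}=I\,\mathrm E_2h+\mu\mu'\,\mathrm E_4h .$$

*The second identity needs the hypothesis only for $j=2,4$.*

*Proof* First let $h$ be bounded. A central $\chi^2_2$ variable is exponential with mean 2, so

$$h_+(x):=\mathrm E\,h(x+\chi_2^2(0))=\tfrac12e^{x/2}\int_x^\infty h(t)e^{-t/2}\,dt .$$

The first expression shows that $\mathrm E_jh_+=\mathrm E_{j+2}h$. The second shows that $h_+(\|z\|^2)e^{-\|z\|^2/2}$ is Lipschitz, with gradient $-z\,h(\|z\|^2)e^{-\|z\|^2/2}$ almost everywhere. The density of $Z$ is proportional to $e^{-\|z\|^2/2}e^{\mu'z}$. For an affine function $u$, integration by parts therefore gives

$$\mathrm E\{h(T)\,u(Z)\,Z\}=\mathrm E\big[h_+(T)\{u(Z)\mu+\nabla u\}\big].$$

The boundary terms vanish by Gaussian decay. Taking $u=1$ gives the first identity. Taking $u(z)=z_i$, and applying the first identity to $h_+$, gives the $i$th column of the second.

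For general $h$, truncate. Monotone convergence in the trace of the second identity gives $\mathrm E\{|h(T)|T\}=p_2\mathrm E_2|h|+\Delta\mathrm E_4|h|<\infty$. Both identities then follow by dominated convergence, because $|Z_iZ_j|\le T$ and $\|Z\|\le1+T$. □

**Proposition 2** *Jointly in distribution,*

$$\big(\sqrt n(\hat\beta_1^{\rm FM}-\beta_1),\ \sqrt n(\hat\beta_1^{\rm SM}-\beta_1),\ T_n\big)\to(Y_0,\ U,\ T),$$

*where $T=\|Z\|^2$ with $Z$ as in Lemma 2, $Y_0\sim\mathcal N(-\eta,\sigma^2Q_{11.2}^{-1})$, and $U$ is normal with mean $-\xi$ and independent of $Z$. Moreover, $U-Y_0=BZ+\kappa$ for a matrix $B$ with $B\mu=\delta$ and $BB'=\Phi$.*

*Proof* The normal equations read

$$\begin{aligned}
\sqrt n(\hat\beta^{\rm Ridge}-\beta)&=(Q_n+\tfrac knI)^{-1}\big(D_n-\tfrac k{\sqrt n}\beta\big),\\
\sqrt n(\hat\beta_1^{\rm SM}-\beta_1)&=(Q_{n,11}+\tfrac knI)^{-1}\big(D_{n,1}+Q_{n,12}w-\tfrac k{\sqrt n}\beta_1\big),\\
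\sqrt n\,\hat\beta_2&=w+(Q_n^{-1}D_n)_2 .
\end{aligned}$$

Put $G=Q^{-1}D\sim\mathcal N(0,\sigma^2Q^{-1})$. Its blocks have variances $\sigma^2Q_{11.2}^{-1}$ and $\sigma^2Q_{22.1}^{-1}$. Since $\beta_2\to0$, Lemma 1 and Slutsky's theorem give the joint limit, with

$$Y_0=G_1-\eta,\qquad U=Q_{11}^{-1}D_1-\xi,\qquad Z=\sigma^{-1}Q_{22.1}^{1/2}(w+G_2).$$

As $\mathrm E\,DG'=\sigma^2I$, the jointly normal vectors $D_1$ and $G_2$ are independent. Hence so are $U$ and $Z$. The first block row of $QG=D$ is $Q_{11}^{-1}D_1=G_1+AG_2$, so $U-Y_0=A(w+G_2)+\kappa$. Take $B=\sigma AQ_{22.1}^{-1/2}$. □

*Proof (Theorems 1–3)* Put $R=U-Y_0=BZ+\kappa$. Since $T$ has a density, $g$ is almost surely continuous at $T$. By (2) and Proposition 2,

$$\sqrt n(\hat\beta_1^g-\beta_1)\xrightarrow{d}Y=Y_0+g(T)R=U-\{1-g(T)\}R .$$

Lemma 2 gives

$$\mathrm E\{h(T)R\}=m(h),\qquad \mathrm E\{h(T)RR'\}=M(h) \tag{5}$$

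whenever $\mathrm E_j|h|<\infty$ for $j=0,2,4$. If $\kappa=0$, the second equality needs only $j=2,4$.

By polar coordinates, $\mathrm E\chi_\nu^{-2i}$ is finite exactly when $\nu>2i$, for $i=1,2$. So every weight has $\mathrm E_j|g|<\infty$ for $j=0,2,4$, and $\mathrm E_jg^2<\infty$ for $j=2,4$. In particular, $\mathrm EY=-\eta+m(g)$, which is Theorem 1.

Expanding $Y=U-\{1-g(T)\}R$ and $Y_0=U-R$ gives

$$YY'=Y_0Y_0'+g(T)(UR'+RU')-\psi(T)RR'.$$

Suppose that $\kappa=0$ or $\mathrm E_0g^2<\infty$, and take expectations. The vector $U$ has mean $-\xi$ and is independent of $(T,R)$, so (5) gives Theorem 2. Multiplying by $W$ and taking the trace gives the formula in Theorem 3.

In the remaining case, $g(T)\kappa$ is not square integrable. But $Y-g(T)\kappa=Y_0+g(T)BZ$ is square integrable, by Lemma 2 with $h=g^2$. Hence $\mathrm E\,Y'WY=\infty$. Of the five weights only $g^{\rm S}$ is unbounded, and $\mathrm E_0(g^{\rm S})^2=d^2\,\mathrm E\chi_{p_2}^{-4}$ is infinite exactly for $p_2\in\{3,4\}$. □

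*Proof (Proposition 1)* (a) Put $\bar Q_n=Q_n+(k/n)I$. By (3), the vector $\sqrt n\hat\beta^{\rm Ridge}=\bar Q_n^{-1}D_n$ is centred normal with variance

$$\sigma^2Q^{-1}-\sigma^2\bar Q_n^{-1}C_n\bar Q_n^{-1}+o(1).$$

For centred normal variables, convergence in distribution implies convergence of variances. Every column is retained in some sub-model, so the hypothesis forces the $j$th variance to tend to $\sigma^2(Q^{-1})_{jj}$ for each $j$. The positive semi-definite matrix $\bar Q_n^{-1}C_n\bar Q_n^{-1}$ therefore has trace tending to zero. Thus $C_n\to0$, which is (A3).

(b) Take $[a,b]=[0,1]$, $t_i=i/n$ and $k=0$. The kernel of $K$ consists of the vectors affine in $t_i$. The residual $v$ of $(t_i^2)$ from its least squares line is orthogonal to this kernel, and satisfies $v'Kv\le4$ and $\|v\|^2\to\infty$. So the least positive eigenvalue $\rho_n$ of $K$ tends to zero.

Let the columns of $\tilde X/\sqrt n$ be orthonormal eigenvectors of $K$ with positive eigenvalues, the first belonging to $\rho_n$. They lie in the range of $I-S$, so they come from some $X$. Then $Q_n=I$. However, the first coordinate of $\sqrt n\hat\beta_1^{\rm FM}$ has variance $\sigma^2\{\lambda\rho_n/(1+\lambda\rho_n)\}^2$, which tends to $0$ and not to $\sigma^2$.

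(c) Write a column of $X$ as $\phi+u$, and let $\tilde x$ be the corresponding column of $\tilde X$. The bound (4) does not involve $X$, and it shows that $u'Su$ has mean and variance $O(\sqrt n)$. By Chebyshev's inequality and the Borel–Cantelli lemma, $u'Su/n\to0$ almost surely. Both $\tilde x'S\tilde x$ and $\|\tilde x-u\|^2$ are at most $2\lambda J(\phi)+2u'Su=o(n)$. The first bound gives (A3). The second, with the strong law of large numbers, gives (A1). □
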